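\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Zstar}{\mathcal{Z}^{*}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}

\title{Pooled Inverse Optimization by Counting:\\ A Short Proof of Consistency and Exact Vertex Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled inverse optimization estimates one optimal decision from repeated noisy measurements of it. Ahmadi, Ganjkhanloo, and Ghobadi (2026) prove that the estimate is consistent, that guarded rounding finds an optimal vertex exactly under squared loss with probability tending to one, and that the guard eventually refuses to round when the true decision is not a vertex. We give a simpler proof of these results. A three-case inequality for real numbers bounds the absolute loss from below, on the whole space at once, by counts of observations. For the squared loss, expanding the square gives a bound of the same form. Any point that fits the data nearly as well as the true decision must therefore be close to it, which settles both consistency and the rejection of false vertices. The proof needs no uniform law of large numbers, no compactness argument, no minimization of an expected loss, and no enumeration of vertices. It also dispenses with the original boundedness hypothesis. A few more lines lower the constant in the rounding bound from 16 to the optimal value 4 and give an exponential bound under absolute loss.
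\end{abstract}

\section{Introduction}

Inverse optimization asks which objectives could have produced the decisions that one observes \citep{ahuja2001}. If all observations are noisy measurements of the same decision, the question splits in two: locate the decision, and then list the objectives for which it is optimal. For a linear program that list changes abruptly from one face of the feasible set to the next. To obtain the complete list at a vertex, an estimator has to land on the vertex exactly.

\citet{ahmadi2026} accomplish this with \emph{pooled inverse optimization} (PIO). Their method fits a single optimal point to the sample, rounds it to a vertex, and keeps the vertex only if the fit does not worsen by more than a threshold. Their analysis culminates in an exact recovery theorem (their Theorem~6), which rests on a consistency theorem (their Theorem~4). We prove both in full and use none of that paper's results.

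The proof starts from the observation that the true decision is itself a candidate in the fit. With $K$ observations, the pooled estimate therefore has total loss no larger than that of the true decision, and the guarded estimate exceeds it by at most $o(K)$. We show by a direct inequality that every sequence of points with this property converges to the true decision. The shape of the feasible set plays no part in that step.

\subsection{Contributions}

\textbf{1. A count in place of uniform convergence.} One scalar inequality gives a global lower bound on the absolute loss (Proposition~\ref{prop:growth}). The ordinary strong law, applied to $4n$ frequencies in dimension $n$, then excludes all points beyond a given distance from the true decision (Proposition~\ref{prop:local}).

\medskip\noindent
\textbf{2. One limit argument for both stages.} Proposition~\ref{prop:local} applies to the guarded estimate as well as to the pooled one, so the rejection of false vertices needs no separate asymptotic analysis. Theorems~\ref{thm:consistency} and~\ref{thm:recovery} contain every assertion of the two original theorems, with no boundedness hypothesis.

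\medskip\noindent
\textbf{3. Sharper rounding bounds.} Proposition~\ref{prop:sharp} gives the optimal constant under squared loss and an exponential rate under absolute loss. The main proof does not depend on it.

\medskip\noindent
All proofs appear in the electronic companion that follows the references. Section~\ref{ec:proofs} alone proves the two theorems.

\subsection{Relevant Literature}

\citet{aswani2018} study the consistency of inverse optimization with noisy data. \citet{chan2019} and \citet{babier2021} develop the geometry of the linear problem for one and for several observations, and \citet{gupta2022} fit a common vertex to repeated samples. The closest work is \citet{ahmadi2026}, which contains the only proof of the recovery theorem that we know. The model, the estimators, and the two theorems are theirs. We also keep two of their steps, which are already short: the ordering of slacks near a vertex and the second-moment estimates for the squared loss. What we replace is the compactness argument for consistency, its supporting lemmas, and the vertex-by-vertex analysis of the guard.

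The theory of convex M-estimation offers a second route \citep{haberman1989,niemiro1992,hjort1993}; \citet{brunel2025} gives a recent account with convex constraints. One shows that the expected loss has a unique minimizer, upgrades pointwise convergence to locally uniform convergence \citep[Theorem~10.8]{rockafellar1970}, finds a positive gap on a sphere by compactness, and extends the gap outward by convexity. \citet{schotz2022} treats approximate minimizers in metric spaces through epi-convergence. As a statement, Proposition~\ref{prop:local} belongs to this theory, and we do not claim it as new. Its proof here needs none of those steps.

Counting observations is the classical way to locate a median on the line. \citet{ferger2023} obtains tail bounds for scalar convex M-estimators from one-sided slopes, and \citet[Lemma~2.1]{minsker2015} uses a count to locate geometric medians. Our scalar inequality is a two-step lower Riemann sum for the integral identity associated with \citet{knight1998}. The additional issue in PIO is that a nonconvex constraint couples the coordinates, so a poor fit in one coordinate might be offset by gains in the others. Proposition~\ref{prop:growth} bounds those gains explicitly.

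\section{Setting: One Decision and Two Estimators}
\label{sec:setting}

The definitions and assumptions in this section are those of \citet{ahmadi2026}.

\subsection{Forward Problem and Pooled Formulation}

The forward problem minimizes $f(x,\theta)=\sum_{j=1}^p\theta_j\phi_j(x)$ over
\[
\Omega=\{x\in\R^n: g_i(x)\le 0,\ i=1,\dots,m\}.
\]
The functions $\phi_j$ and $g_i$ are known, and the unknown $\theta$ ranges over a compact set $\Theta$. For $z\in\Omega$, let $I(z)=\{i:g_i(z)=0\}$, and let $\Theta^*(z)$ be the set of $\theta\in\Theta$ for which $z$ is optimal. Put $\Zstar=\{z\in\Omega:\Theta^*(z)\neq\emptyset\}$.

In the \emph{linear case}, $f(x,\theta)=\theta^\top x$ and $g_i(x)=b_i-a_i^\top x$. We then call the $a_i$ rows and write $\Kc(z)=\cone\{a_i:i\in I(z)\}$, with $\cone\emptyset=\{0\}$. Outside the linear case we need the following.

\begin{assumption}\label{ass:forward}
Each $\phi_j$ and $g_i$ is convex and continuously differentiable, $f(\cdot,\theta)$ is convex for all $\theta\in\Theta$, and some point satisfies all the constraints strictly.
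\end{assumption}

For data $x^1,\dots,x^K$, let $\Lc_K(z)=\sum_{k=1}^K\ell(x^k-z)$, where $\ell$ is the \emph{squared loss} $\|\cdot\|_2^2$ or the \emph{absolute loss} $\|\cdot\|_1$. PIO is the problem
\begin{equation}\label{eq:pio}
\min_{z\in\Omega,\ \theta\in\Theta,\ \lambda\ge0}
\Bigl\{\Lc_K(z):\ \nabla_x f(z,\theta)+\sum_i\lambda_i\nabla g_i(z)=0,\quad \lambda_ig_i(z)=0\ \ \forall i\Bigr\}.
\end{equation}
Its constraints are the optimality conditions of the forward problem, so it minimizes $\Lc_K$ over $\Zstar$. Throughout, $\hat z_K$ is an arbitrary measurable choice of minimizer.

\begin{assumption}\label{ass:noise}
The data are $x^k=z_0+\xi^k$, with $z_0\in\Zstar$ and $\xi^1,\xi^2,\dots$ independent and identically distributed. Under the squared loss, $\E\xi^1=0$ and $\sigma^2:=\E\|\xi^1\|_2^2<\infty$. Under the absolute loss, $\E\|\xi^1\|_1<\infty$ and zero is the only median of each coordinate of $\xi^1$.
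\end{assumption}

Here a median of $Y$ is a number $c$ with $\Prob(Y\le c)\ge\frac12$ and $\Prob(Y\ge c)\ge\frac12$. We write $\bar x_K$ for the sample mean and $\bar\xi_K=\bar x_K-z_0$.

\subsection{Rounding and the Guard}

In the linear case with nonzero rows, let $s_i(z)=(a_i^\top z-b_i)/\|a_i\|_2$ be the slack of row $i$ at $z$.

\begin{definition}[Two-stage PIO]\label{def:twostage}
Read the rows in nondecreasing order of $s_i(\hat z_K)$, and retain each row that is not in the span of those retained before it. If $n$ rows are retained, the \emph{rounding} $v_K$ is the solution of their equations $a_i^\top v=b_i$. The \emph{guard} accepts when $v_K$ exists, belongs to $\Omega$, and satisfies $\Lc_K(v_K)\le\Lc_K(\hat z_K)+\tau_K$. The estimate $\tilde z_K$ is $v_K$ upon acceptance and $\hat z_K$ otherwise, and the method reports $\Theta^*(\tilde z_K)$.
\end{definition}

The event $\{v_K\ne z_0\}$ includes the case in which $v_K$ does not exist. The threshold $\tau_K$ may depend on the data. The \emph{default threshold} is
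\begin{equation}\label{eq:tau}
\tau_K=\frac{\log K}{K}\,\min_{z\in\R^n}\Lc_K(z).
\end{equation}

\section{Recovery from a Lower Bound on the Loss}

\subsection{The Loss Grows Away from the True Decision}

For a displacement $u\in\R^n$, define the average excess loss
\[
\Delta_K(u)=\frac{\Lc_K(z_0+u)-\Lc_K(z_0)}{K}.
\]
To bound it under the absolute loss, define for $t\ge0$
\[
\mu_K(t)=\frac12-\max_{1\le j\le n,\ \pm}\frac{\#\{k\le K:\pm\xi^k_j>t\}}{K},
\qquad
\eta_K=\max\{0,-\mu_K(0)\}.
\]
Thus $\mu_K(t)>0$ means that, in each of the $2n$ coordinate directions, only a minority of the observations lie more than $t$ beyond $z_0$. The function $\mu_K$ is nondecreasing, so it is bounded below by $-\eta_K$.

\begin{proposition}[Growth of the loss]\label{prop:growth}
For every sample and every $u\in\R^n$,
\begin{align}
\Delta_K(u)&=\|u-\bar\xi_K\|_2^2-\|\bar\xi_K\|_2^2\ \ge\ \|u\|_2\bigl(\|u\|_2-2\|\bar\xi_K\|_2\bigr)
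&&\text{(squared loss)},\label{eq:sq}\\
\Delta_K(u)&\ge\|u\|_\infty\bigl(\mu_K(\|u\|_\infty/2)-(2n-1)\eta_K\bigr)
&&\text{(absolute loss)}.\label{eq:abs}
\end{align}
\end{proposition}

To see the reason for \eqref{eq:abs}, move a point on the line from $0$ to $t>0$. Every observation at or behind $0$ becomes farther away by $t$. Only observations beyond $t/2$ become closer, each by at most $t$. When $0$ is the only median, the first group has limiting share at least one half and the second has limiting share below one half.

\begin{proposition}[A good fit is a nearby point]\label{prop:local}
Let Assumption~\ref{ass:noise} hold, with either loss. With probability one, every sequence $(z_K)$ in $\R^n$ that satisfies
\begin{equation}\label{eq:fit}
\Lc_K(z_K)\le\Lc_K(z_0)+o(K)
\end{equation}
converges to $z_0$.
\end{proposition}

The points $z_K$ need not be feasible and need not minimize anything. This is why the proposition serves for both stages of the method.

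\subsection{Statistical Guarantees}

\begin{theorem}[Consistency and a finite-sample bound]\label{thm:consistency}
Let Assumption~\ref{ass:noise} hold, and suppose that the forward problem is linear or satisfies Assumption~\ref{ass:forward}.
\begin{enumerate}[(i)]
\item Under the squared loss, $\|\hat z_K-z_0\|_2\le2\|\bar x_K-z_0\|_2$ for every sample, and $\E\|\hat z_K-z_0\|_2\le2\sigma/\sqrt K$ for every $K$.
\item Under either loss, $\hat z_K\to z_0$ almost surely.
\end{enumerate}
\end{theorem}

This is Theorem~4 of \citet{ahmadi2026}, without the requirement that $\Omega$ be bounded under the absolute loss.

\subsection{Two-Stage PIO: Accepting and Rejecting a Vertex}

\begin{theorem}[Exact recovery]\label{thm:recovery}
Consider the linear case with nonzero rows and $\Theta=\{\theta:\|\theta\|_2=1\}$, and let Assumption~\ref{ass:noise} hold. Put $r=\min_{i\notin I(z_0)}s_i(z_0)>0$, with $\min\emptyset=\infty$ and $1/\infty=0$.
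\begin{enumerate}[(i)]
\item Suppose that $z_0$ is a vertex. Then $v_K=z_0$ whenever $\|\hat z_K-z_0\|_2<r/2$. Under either loss, almost surely, $v_K=z_0$ for all large $K$. Under the squared loss, $\Prob(v_K\ne z_0)\le16\sigma^2/(Kr^2)$ for every $K$.
\item Suppose that $z_0$ is a vertex and the loss is squared. Then
\[
\Prob(\tilde z_K\ne z_0)\le\frac{16\sigma^2}{Kr^2}+\Prob\bigl(K\|\bar x_K-z_0\|_2^2>\tau_K\bigr).
\]
With the default threshold, the right side tends to zero.
\item Suppose that $\tau_K/K\to0$ almost surely, which is true of the default threshold. Under either loss, $\tilde z_K\to z_0$ almost surely. If $z_0$ is not a vertex, then almost surely $\tilde z_K=\hat z_K$ for all large $K$.
\end{enumerate}
On the event $\tilde z_K=z_0$, the method reports all of $\Theta^*(z_0)=\Kc(z_0)\cap\Theta$.
\end{theorem}

This is Theorem~6 of \citet{ahmadi2026}, again without boundedness. In part~(iii) we reverse their order of deduction. They first exclude each vertex by a limit computation and then infer that $\tilde z_K$ converges. Here convergence comes first, because the guard enforces \eqref{eq:fit}. Rejection follows because no vertex lies within distance less than $r$ of a nonvertex $z_0$. Table~\ref{tab:compare} lists the steps that change.

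\begin{table}[htb]
\centering\small
\caption{Steps of the original proof and their replacements.}\label{tab:compare}
\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{ahmadi2026} & This paper\\
\midrule
Use of the feasible set & $\Zstar$ is shown to be closed, and is compact when $\Omega$ is bounded & $z_0\in\Zstar$\\[3pt]
Use of the median & A lemma identifies the unique minimizer of the expected absolute loss & Definition of a median\\[3pt]
Control of the absolute loss & A uniform strong law from a dense set and finite covers, then a gap by compactness & Inequality \eqref{eq:abs} and the strong law for frequencies\\[3pt]
Rejection by the guard & A further limit at every vertex, computed for each loss & Proposition~\ref{prop:local}, reused\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharper Bounds for the Rounding}

Let $\mu(t)=\frac12-\max_{j,\pm}\Prob(\pm\xi^1_j>t)$ be the population version of $\mu_K(t)$.

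\begin{proposition}[Failure probability of the rounding]\label{prop:sharp}
In the setting of Theorem~\ref{thm:recovery}, let $z_0$ be a vertex and let $r<\infty$.
\begin{enumerate}[(i)]
\item Under the squared loss, $v_K=z_0$ whenever $\|\bar x_K-z_0\|_2<r/2$. Hence $16$ can be replaced by $4$ in Theorem~\ref{thm:recovery}(i) and~(ii). For each $K$, no constant below $4$ is valid in Theorem~\ref{thm:recovery}(i) for all instances.
\item Under the absolute loss, $\delta:=\mu\bigl(r/(4\sqrt n)\bigr)$ is positive, and for every $K$,
\[
\Prob(v_K\ne z_0)\le4n\exp\bigl(-K\delta^2/(2n^2)\bigr).
\]
\end{enumerate}
\end{proposition}

When $z_0$ is a vertex and $r=\infty$, the rounding never fails, by Theorem~\ref{thm:recovery}(i).

\section{Conclusion}

Both stages of pooled inverse optimization return a point that fits the data nearly as well as the true decision. An explicit lower bound on the loss forces such points toward that decision, and comparing slacks then gives the recovery theorem.

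Three limitations remain. First, the original argument for the squared loss at a vertex was already elementary, and our gain in that case is the optimal constant rather than a shorter proof. Second, the count relies on the absolute loss being a sum over coordinates, so it does not replace the general theory for other convex losses. Third, like the original theorem, ours does not assert that the default guard accepts the true vertex under the absolute loss.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{proposition}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theproposition}{EC.\arabic{proposition}}
\begin{center}\Large\bfseries Electronic Companion\end{center}

\section{Proofs}\label{ec:proofs}

Besides Markov's inequality and the strong law of large numbers, we use two textbook facts.

\begin{enumerate}[label=(F\arabic*)]
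\item Under Assumption~\ref{ass:forward}, or in the linear case, $z\in\Omega$ is optimal for $\theta\in\Theta$ if and only if some $\lambda\ge0$ satisfies the equations in \eqref{eq:pio} \citep[Theorems~28.2 and~28.3]{rockafellar1970}. In the linear case this condition reads $\theta\in\Kc(z)$.
\item A point of a polyhedron in $\R^n$ is a vertex if and only if the rows active there have rank $n$ \citep[Chapter~8]{schrijver1986}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Under the squared loss, expanding gives $\Delta_K(u)=\|u\|_2^2-2u^\top\bar\xi_K$, and \eqref{eq:sq} follows by Cauchy--Schwarz.

For the absolute loss, all $y\in\R$ and $t\ge0$ satisfy
\begin{equation}\label{eq:scalar}
|y-t|-|y|\ \ge\ t\,\bigl(1-\mathbf 1\{y>0\}-\mathbf 1\{y>t/2\}\bigr).
\end{equation}
Indeed, the left side equals $t$ if $y\le0$, is nonnegative if $0<y\le t/2$, and is always at least $-t$. Apply \eqref{eq:scalar} with $t=|u_j|$ and $y=\pm\xi_j^k$, taking the sign of $u_j$ (either sign if $u_j=0$). Averaging over $k$ and summing over $j$ gives
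\[
\Delta_K(u)\ \ge\ \sum_{j=1}^n\Bigl(|u_j|\,\mu_K(0)+|u_j|\,\mu_K(|u_j|/2)\Bigr).
\]
One of these $2n$ terms is $\|u\|_\infty\,\mu_K(\|u\|_\infty/2)$. Each of the others is at least $-\|u\|_\infty\,\eta_K$, because $\mu_K\ge-\eta_K$. This is \eqref{eq:abs}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Both bounds in Proposition~\ref{prop:growth} have the form $\Delta_K(u)\ge\|u\|\,\gamma_K(\|u\|)$, for a norm $\|\cdot\|$ and a nondecreasing function $\gamma_K$. We check that, for each $t>0$, $\gamma_K(t)$ has a positive limit almost surely.

Under the squared loss, $\gamma_K(t)=t-2\|\bar\xi_K\|_2\to t$ by the strong law. Under the absolute loss, the strong law gives, for each $t\ge0$,
\[
\mu_K(t)\to\mu(t)=\tfrac12-\max_{j,\pm}\Prob(\pm\xi_j^1>t).
\]
Each $Y=\pm\xi^1_j$ has median $0$, so $\mu(0)\ge0$ and $\eta_K\to0$. For $t>0$ we have $\Prob(Y\le t)\ge\frac12$, and $t$ is not a median, so $\Prob(Y\ge t)<\frac12$. Thus $\mu(t)>0$ for all $t>0$, and
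\[
\gamma_K(t)=\mu_K(t/2)-(2n-1)\eta_K\to\mu(t/2)>0.
\]

Fix an outcome for which these limits hold at every rational $t>0$. If $z_K\not\to z_0$, then for some such $t$ there are infinitely many $K$ with $\|z_K-z_0\|\ge t$ and $\gamma_K(t)>0$. For these $K$ we have $\Delta_K(z_K-z_0)\ge t\,\gamma_K(t)$. The right side has a positive limit, so \eqref{eq:fit} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
By (F1), $z_0$ is feasible in \eqref{eq:pio}, so
\begin{equation}\label{eq:basic}
\Lc_K(\hat z_K)\le\Lc_K(z_0).
\end{equation}
Proposition~\ref{prop:local} now gives (ii). Under the squared loss, \eqref{eq:basic} and \eqref{eq:sq} give $\|\hat z_K-z_0\|_2\le2\|\bar\xi_K\|_2$. The noise vectors are independent and centered, so
\begin{equation}\label{eq:variance}
\E\|\bar\xi_K\|_2^2=\sigma^2/K.
\end{equation}
By Cauchy--Schwarz, $\E\|\bar\xi_K\|_2\le\sigma/\sqrt K$, which completes (i).
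\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Each $s_i$ is $1$-Lipschitz in the Euclidean norm, so
\begin{equation}\label{eq:slack}
s_i(z)\le\|z-z_0\|_2\quad\text{for }i\in I(z_0),
\qquad
s_i(z)\ge r-\|z-z_0\|_2\quad\text{for }i\notin I(z_0).
\end{equation}
Given Theorem~\ref{thm:consistency}, parts (i) and (ii) follow the reasoning of \citet{ahmadi2026}.

(i) If $\|\hat z_K-z_0\|_2<r/2$, then by \eqref{eq:slack} the rows in $I(z_0)$ are read before all others. They have rank $n$ by (F2), so $n$ of them are retained, and the solution of their equations is $v_K=z_0$. By Theorem~\ref{thm:consistency}(ii), almost surely this happens for all large $K$. Under the squared loss, Theorem~\ref{thm:consistency}(i) shows that $v_K\ne z_0$ requires $\|\bar\xi_K\|_2\ge r/4$. By \eqref{eq:variance} and Markov's inequality, this has probability at most $16\sigma^2/(Kr^2)$.

(ii) By \eqref{eq:sq},
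\begin{equation}\label{eq:min}
\min_{z\in\R^n}\Lc_K(z)=\Lc_K(z_0)-K\|\bar\xi_K\|_2^2 .
\end{equation}
The guard therefore accepts $v_K=z_0$ whenever $K\|\bar\xi_K\|_2^2\le\tau_K$, and the bound follows from (i). Now take the default threshold. If $\sigma=0$, both terms of the bound vanish. Otherwise, \eqref{eq:min} and the strong law give $\tau_K/\log K\to\sigma^2$, so $\tau_K\to\infty$ almost surely. For each $M>0$, \eqref{eq:variance} and Markov's inequality give
\[
\Prob\bigl(K\|\bar\xi_K\|_2^2>\tau_K\bigr)\le\sigma^2/M+\Prob(\tau_K<M).
\]
Let $K\to\infty$ and then $M\to\infty$.

(iii) Whether or not the guard accepts, \eqref{eq:basic} gives $\Lc_K(\tilde z_K)\le\Lc_K(z_0)+|\tau_K|$. Hence $\tilde z_K\to z_0$ almost surely by Proposition~\ref{prop:local}. Once $\|\tilde z_K-z_0\|_2<r$, \eqref{eq:slack} gives $I(\tilde z_K)\subseteq I(z_0)$. If $z_0$ is not a vertex, these rows have rank below $n$, whereas an accepted rounding has $n$ independent active rows. So $\tilde z_K=\hat z_K$. The default threshold qualifies because
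\[
0\le\frac{\tau_K}{K}\le\frac{\log K}{K}\cdot\frac{\Lc_K(z_0)}{K}
\]
and $\Lc_K(z_0)/K\to\E\,\ell(\xi^1)<\infty$ almost surely.

The last assertion of the theorem is (F1).
\end{proof}

\section{Refinements and Supplementary Results}\label{ec:supp}

Nothing in this section is used in Section~\ref{ec:proofs}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $u=\hat z_K-z_0$.

(i) Suppose that $\|\bar\xi_K\|_2<r/2$, so that $\|u\|_2<r$ by Theorem~\ref{thm:consistency}(i). Since $\hat z_K$ is optimal for a nonzero cost, (F1) shows that some row $i$ is active there. By \eqref{eq:slack}, the same row is active at $z_0$. Every point of the segment from $z_0$ to $\hat z_K$ is then optimal for $a_i/\|a_i\|_2$ and lies in $\Zstar$. Consequently
\[
t\mapsto\Delta_K(tu)=t^2\|u\|_2^2-2t\,u^\top\bar\xi_K
\]
attains its minimum over $[0,1]$ at $t=1$. Its derivative there is nonpositive, so $\|u\|_2^2\le u^\top\bar\xi_K$. Hence $\|u\|_2\le\|\bar\xi_K\|_2<r/2$, and $v_K=z_0$ by Theorem~\ref{thm:recovery}(i). Markov's inequality and \eqref{eq:variance} give $\Prob(v_K\ne z_0)\le4\sigma^2/(Kr^2)$, and the proof of Theorem~\ref{thm:recovery}(ii) carries this constant over.

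For optimality, fix $K$ and take $\Omega=\{x\in\R:x\ge0,\ -x\ge-2\}$ and $z_0=0$. Then $r=2$, $\Zstar=\{0,2\}$, and $v_K=\hat z_K=2$ whenever $\bar x_K>1$. Let $\xi^k=M(B_k-q)$, where $M>K$ and the $B_k$ are independent Bernoulli variables with mean $q$. Thus $\sigma^2=M^2q(1-q)$. For small $q>0$ we have $M(1/K-q)>1$, so a single $B_k=1$ forces $v_K\ne z_0$. Therefore
\[
\frac{Kr^2}{\sigma^2}\,\Prob(v_K\ne z_0)\ \ge\ \frac{4K\bigl(1-(1-q)^K\bigr)}{M^2q(1-q)}\ \longrightarrow\ \frac{4K^2}{M^2}
\qquad\text{as }q\downarrow0.
\]
Letting $M\downarrow K$ rules out every constant below $4$.

(ii) Put $t=r/(2\sqrt n)$. Then $\delta=\mu(t/2)$, which is positive by the proof of Proposition~\ref{prop:local}. If $v_K\ne z_0$, Theorem~\ref{thm:recovery}(i) gives $\|u\|_\infty\ge t$, and then \eqref{eq:abs} and \eqref{eq:basic} give $\mu_K(t/2)\le(2n-1)\eta_K$. Consider the $4n$ frequencies that define $\mu_K(0)$ and $\mu_K(t/2)$. If each were less than its mean plus $\delta/(2n)$, then, since $\mu(0)\ge0$, we would have
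\[
\mu_K(t/2)>\delta-\frac{\delta}{2n}=(2n-1)\frac{\delta}{2n}>(2n-1)\eta_K,
\]
a contradiction. So one of them exceeds its mean by at least $\delta/(2n)$. An average of $K$ independent indicators exceeds its mean by at least $\beta>0$ with probability at most $e^{-2K\beta^2}$ \citep[Theorem~1]{hoeffding1963}. A union bound finishes the proof.
\end{proof}

Two further results of \citet{ahmadi2026} put the recovery theorem in context. Their Theorem~1 explains why $z_0$ is usually a vertex, and their Theorem~5 describes the set reported before rounding. We record direct proofs of both, together with the existence of $\hat z_K$. These arguments are standard.

\begin{proposition}[Generic uniqueness]\label{prop:generic}
Let $\Omega$ be a nonempty polyhedron containing no line. Let $V$ be its vertex set, and let $R$ consist of one direction from each extreme ray of its recession cone. Call $\theta$ generic if $\theta^\top d\neq0$ for all $d\in R$ and $\theta^\top v\ne\theta^\top w$ for all distinct $v,w\in V$.

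If $\theta$ is generic and $\theta^\top x$ is bounded below on $\Omega$ (as it is whenever $\Omega$ is bounded), then $\theta^\top x$ has exactly one minimizer, and that minimizer is a vertex. A random $\theta$ is almost surely generic if $\Prob(\theta^\top d=0)=0$ for each $d\ne0$. This covers vectors with a density and their normalizations.
\end{proposition}

\begin{proof}
By the decomposition theorem for polyhedra \citep[Chapter~8]{schrijver1986}, $V$ and $R$ are finite and $\Omega=\conv V+\cone R$. Boundedness below and genericity force $\theta^\top d>0$ for all $d\in R$. Let $v^*$ be the cheapest vertex. For $x=\sum_v\alpha_vv+\sum_d\beta_dd$ with $\alpha,\beta\ge0$ and $\sum_v\alpha_v=1$,
\[
\theta^\top(x-v^*)=\sum_{v\ne v^*}\alpha_v\,\theta^\top(v-v^*)+\sum_{d\in R}\beta_d\,\theta^\top d.
\]
This is positive unless all the displayed coefficients $\alpha_v$ and $\beta_d$ vanish, in which case $x=v^*$. The nongeneric costs form a finite union of hyperplanes through the origin. Each has Lebesgue measure zero and is invariant under scaling, which gives the remaining assertions.
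\end{proof}

\begin{proposition}[Existence and the unrounded report]\label{prop:report}
Under the hypotheses of Theorem~\ref{thm:consistency}, problem \eqref{eq:pio} has a minimizer and the map $z\mapsto\Theta^*(z)$ has a closed graph. Almost surely, every sequence $\hat\theta_K\in\Theta^*(\hat z_K)$ has all its cluster points in $\Theta^*(z_0)$, and it converges if that set is a single point. In the linear case, $\Theta^*(z)\subseteq\Theta^*(z_0)$ for all $z\in\Omega$ near $z_0$, and hence almost surely for $z=\hat z_K$ with $K$ large.
\end{proposition}

\begin{proof}
The graph is
\[
\bigcap_{x\in\Omega}\{(z,\theta)\in\Omega\times\Theta: f(z,\theta)\le f(x,\theta)\},
\]
an intersection of closed sets. Since $\Theta$ is compact, its projection $\Zstar$ is closed. The continuous coercive function $\Lc_K$ therefore attains its minimum on the nonempty set $\Zstar$. The claims about $\hat\theta_K$ follow from the closed graph, the compactness of $\Theta$, and Theorem~\ref{thm:consistency}(ii). In the linear case, a constraint that is inactive at $z_0$ remains inactive nearby. There $\Kc(z)\subseteq\Kc(z_0)$, and (F1) gives the last claim.
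\end{proof}

\end{document}
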